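\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\N}{\mathbb{N}}
\newcommand{\coll}{\mathcal{T}}
\newcommand{\Dis}{\operatorname{Dis}}
\newcommand{\defn}[1]{\textbf{#1}}

\title{From Countability to Shattering: Generating from Dense Data\\ with Infinitely Many Hallucinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The basic guarantees for language generation in the limit concern countable collections of languages, whereas models with real parameters define uncountable ones. Recent work lets a generator hallucinate infinitely often at a vanishing rate. We determine how far this relaxation reaches when the data is dense. The generator must produce its outputs within an enumerated domain, and the revealed strings have a known positive lower bound on their density in that domain. We ask for success on every domain, much as PAC learning asks for success under every distribution. For deterministic, computationally unbounded generators and analytic (for example, Borel) collections, we prove three characterizations. Novel strings can be generated with precision one if and only if the collection shatters no infinite set. Recall one half can be added if and only if the languages containing any given infinite set form a non-uniformly PAC learnable class. Recall one half from fully revealed targets is compatible with finitely many hallucinations if and only if those classes are countable. Whenever a condition fails, the corresponding worst-case guarantee drops to zero. In this setting, vanishing hallucination rates thus replace countability by learnability as the condition for broad generation.
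\end{abstract}

\section{Introduction}

In language generation in the limit \citep{km}, an adversary reveals strings of an unknown target language $T$, and a generator must eventually produce only unseen strings of $T$. Unlike identification \citep{gold}, this is possible for every countable collection of candidate languages. \citet{kwdensity,kwpartial} showed that the generator can also cover half of $T$, which is optimal. Countability is essential to these algorithms, which work through a list of all candidates. It is also far from the conditions that govern learning elsewhere. A single real threshold already defines an uncountable collection, and finite VC dimension does not imply generatability \citep{lrt}.

\citet{sbc} recast generation in terms of precision and recall, and allowed infinitely many hallucinations as long as precision remains one. For countable collections, they found that this improves recall only if the adversary withholds much of the target. \citet{pwz} constructed uncountable collections for which it makes generation possible in the first place, together with a strict hierarchy over all hallucination rates and recall levels. \citet{noregret} characterized uniformly sublinear mistake bounds by the mistake-forcing trees of the generation game. They also showed that finite Littlestone dimension suffices, although over a countable universe such classes are again countable. These results leave a basic question open: \emph{which structural property takes the place of countability once infinitely many hallucinations are allowed?}

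We answer this question for dense data. A \emph{domain} is an enumerated language $U$, such as the well-formed strings on some topic, within which the generator must produce its outputs. The adversary may withhold strings, stall, and use any order, but the set it eventually reveals must have lower density at least $\varepsilon>0$ in $U$. The generator knows $U$ and $\varepsilon$. We ask which collections admit a generator for every $U$ and $\varepsilon$. Both choices have a purpose. With sparse data, even VC dimension one can make every novel output invalid (Example~\ref{ex:sparse}). Quantifying over domains makes the answer independent of how strings are ranked. Our generators are deterministic and need not be computable. Our collections are analytic, which covers every measurable parametrization by real numbers.

Our results are summarized in Figure~\ref{fig:summary}. A property holds \emph{locally} if it holds for the languages that contain any given infinite set. First, precision one is achievable exactly when the collection shatters no infinite set. Otherwise, on some domain, no novel generator can guarantee a single valid string. Second, a novel generator can achieve precision one and recall $1/2$ exactly when the collection is locally a countable union of VC classes, that is, locally non-uniformly PAC learnable. This includes all ReLU networks with real weights on a fixed embedding of strings. If the condition fails, no positive recall can be guaranteed across domains and densities, at any precision. Third, if only finitely many hallucinations are allowed, the condition becomes local countability. This is a converse to the theorem of \citet{kwpartial}, and it fails already for thresholds. Finally, we give a learnable collection that forces infinitely many hallucinations on partially revealed targets even if recall is ignored.

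The main technical step shows that an analytic collection with no infinite shattered set can be approximated from inside and outside by countably many sets, under any finitely additive measure. A generator can then imitate the data on those countably many sets and be almost always right about uncountably many languages.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\toprule
 & \textbf{Finitely many hallucinations} & \textbf{Precision one}\\
\midrule
\textbf{Novelty} & recall $\ge\alpha/2$ & recall $\ge\max(1/2,\,1-\beta)$\\
 & iff locally countable & iff locally $\sigma$-VC\\
 & (Theorem~\ref{thm:finite}) & (Theorem~\ref{thm:recall})\\
\midrule
\textbf{$\gamma$-novelty} & not characterized here; & recall $1$\\
$(0<\gamma<1)$ & can be impossible for $\sigma$-VC & iff no infinite shattered set\\
 & (Theorem~\ref{thm:forced}) & (Theorem~\ref{thm:precision})\\
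\bottomrule
\end{tabular}
\caption{The analytic collections that admit each guarantee on all domains, from dense data. Here $\alpha$ and $\beta$ are the lower and upper recall of the revealed set, and $\sigma$-VC means a countable union of classes of finite VC dimension.}
\label{fig:summary}
\end{figure}

\section{Generation from dense data}

\subsection{Preliminaries}

We use the framework of \citet{sbc}. A language is a subset of $\Sigma^*$ for a finite alphabet $\Sigma$, and a collection $\coll$ is a nonempty set of languages. An \defn{exhaustion} of $X$ is an increasing sequence of finite sets $\emptyset=X_0\subseteq X_1\subseteq\cdots$ with union $X$. It is \defn{single-step} if each step adds at most one string, and an \defn{enumeration} if each step adds exactly one.

\paragraph{Domains and instances.}
A \defn{domain} is an infinite language $U$ with an enumeration $\{U_n\}$, which orders $U$. A set $X\subseteq U$ is \defn{$\varepsilon$-dense} if $\liminf_n|X\cap U_n|/n\ge\varepsilon$. A \defn{target} is a set $T=L\cap U$ with $L\in\coll$. An \defn{instance} consists of a target $T$ and a single-step exhaustion $\{A_t\}$ of an $\varepsilon$-dense set $A\subseteq T$. It is \defn{full} if $A=T$.

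\paragraph{Generators.}
In round $t$, the generator sees $A_t$ and then adds at most one string of $U$ to its output set $G_{t-1}$, obtaining $G_t$. It is a deterministic function of the history and may depend on $\coll$, the domain and $\varepsilon$. We write $G=\bigcup_tG_t$ and require $G$ to be infinite. A string is \defn{unused} if it has been neither revealed nor generated so far. The adversary \defn{steals} a string by revealing it while it is unused. The generator is \defn{novel} if it outputs only unused strings. It is \defn{$\gamma$-novel} if, for every $t$, at least $\gamma|G_t|$ strings of $G_t$ were unused when they were output.

\paragraph{Precision and recall.}
An output is \defn{valid} if it lies in $T$, and a \defn{hallucination} otherwise. The \defn{precision} and \defn{recall} of the generator are
\begin{equation}
\liminf_{t\to\infty}\frac{|T\cap G_t|}{|G_t|}
\qquad\text{and}\qquad
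\liminf_{n\to\infty}\frac{|G\cap T\cap U_n|}{|T\cap U_n|}.
\end{equation}
We write $\alpha$ and $\beta$ for the lower and upper limits of $|A\cap U_n|/|T\cap U_n|$. The generator is \defn{eventually valid} if $G\setminus T$ is finite. \citet{sbc} show that this is the same as having tail precision one.

\begin{definition}\label{def:all}
A collection admits a guarantee \defn{on all domains} if, for every domain and every $\varepsilon\in(0,1]$, some generator meets that guarantee on every instance. We add \defn{from full exhaustions} if only full instances are considered.
\end{definition}

\begin{example}[Sparse data]\label{ex:sparse}
Let each language consist of the finite prefixes of one infinite binary word. This collection has VC dimension one. The adversary reveals prefixes in order of length, and whenever the generator outputs a proper extension of the current prefix, it continues with the other bit. Every novel output is then invalid. Hence the density assumption cannot be removed from our theorems.
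\end{example}

\subsection{Three conditions on a collection}

A collection \defn{shatters} a set $S$, finite or infinite, if every subset of $S$ equals $L\cap S$ for some member $L$. Its \defn{VC dimension} is the supremum of the sizes of the finite sets it shatters. It is \defn{$\sigma$-VC} if it is a countable union of collections of finite VC dimension. This is equivalent to non-uniform PAC learnability \citep{bi}.

\begin{definition}
Write $\coll[C]=\{L\in\coll: C\subseteq L\}$. We call $\coll$ \defn{locally countable} if $\coll[C]$ is countable for every infinite $C$, \defn{locally $\sigma$-VC} if $\coll[C]$ is $\sigma$-VC for every infinite $C$, and \defn{tame} if it shatters no infinite set.
\end{definition}

Thus $\coll[C]$ consists of the hypotheses that remain after seeing the infinite corpus $C$. We give the set of all languages the product topology of $\{0,1\}^{\Sigma^*}$. A collection is \defn{analytic} if it is a continuous image of $\N^{\N}$. Borel collections are analytic, as are Borel images of $\mathbb{R}^d$ and nonempty intersections of analytic collections with closed ones \citep[\S14]{kechris}.

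\begin{lemma}\label{lem:chain}
Every locally countable collection is locally $\sigma$-VC, and every locally $\sigma$-VC collection is tame. Every $\sigma$-VC collection is contained in a Borel $\sigma$-VC collection.
\end{lemma}

The proof is in Appendix~\ref{app:conditions}, which also verifies the next example. By the last assertion, our positive results apply to all $\sigma$-VC collections, analytic or not.

\begin{example}[All four levels occur]\label{ex:levels}
The following collections are analytic.
\begin{enumerate}
\item[(i)] Any countable collection is locally countable.
\item[(ii)] For a bijection $f\colon\Sigma^*\to\mathbb{Q}$, the thresholds $\{x:f(x)<\theta\}$, $\theta\in\mathbb{R}$, have VC dimension one but are not locally countable. For any embedding $\Sigma^*\to\mathbb{R}^d$, the languages accepted by finite ReLU networks with real weights form a $\sigma$-VC collection.
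\item[(iii)] Some closed collection is tame but not locally $\sigma$-VC.
\item[(iv)] The languages $\{a^n:\sin(2\pi n\theta)>0\}$, $\theta\in\mathbb{R}$, do not form a tame collection.
\end{enumerate}
\end{example}

\section{Brackets and a safe routine}

Density is only finitely additive, so we work with finitely additive probability measures $\mu$ defined on all subsets of $U$. A \defn{bracket} is a pair $C\subseteq D\subseteq U$. It \defn{encloses} $T$ if $C\subseteq T\subseteq D$, and its \defn{width} is $\mu(D\setminus C)$.

\begin{theorem}[Countable bracketing]\label{thm:brackets}
Let $\coll$ be analytic and tame, let $\mu$ be a finitely additive probability measure on the subsets of a language $U$, and let $\delta>0$. There are countably many brackets of width at most $\delta$ such that every $L\cap U$ with $L\in\coll$ is enclosed by one of them.
\end{theorem}

\begin{proofsketch}
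If not, there is a closed set of parameters in which the languages of every open piece disagree on a set of measure more than $\delta$. We maintain $2^n$ pieces whose disagreement sets have an intersection of measure bounded away from zero, however the pieces are shrunk. After shrinking them until this measure is nearly minimal, we split all of them at one common string. Near-minimality forces the two resulting families to overlap, so the invariant persists. The splitting strings form an infinite shattered set.
\end{proofsketch}

The full proof is in Appendix~\ref{app:brackets}. We use the theorem through the following lemma.

\begin{lemma}[Safe routine]\label{lem:safe}
Let $\coll$ be analytic and tame, and fix a domain and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] There are countably many infinite sets such that every $\varepsilon$-dense target contains one of them.
\item[(ii)] There is a routine that returns an unused string of $U$ whenever it is called, with the following property. On every instance, whichever infinite set of rounds it is called in and whatever is output in the other rounds, only $o(m)$ of its first $m$ answers are invalid.
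\end{enumerate}
\end{lemma}

\begin{proofsketch}
Apply Theorem~\ref{thm:brackets} to a limit of the uniform measures on the sets $U_n$. Once the adversary has revealed an $\varepsilon/2$ fraction of a suitable $U_n$, replace each of these strings by an unused one that lies in the same inner sets among the first $k$ brackets. If a narrow bracket encloses $T$, most of the revealed strings lie in its inner set, because the gap is too small to hold them. Their replacements are therefore valid. We let $k$ grow slowly.
\end{proofsketch}

The full proof is in Appendix~\ref{app:safe}.

\paragraph{Relation to earlier work.}
Theorem~\ref{thm:brackets} belongs to the family of dichotomies of \citet{rosenthal} and \citet{bft}, which essentially contain the case of $\{0,1\}$-valued $\mu$. Approximation from inside by countably many sets is studied for measures on Rosenthal compacta by \citet{mp}, following a question of Pol. For countably additive measures, \citet{an} and \citet{vh} obtain finite bracketing for separable VC classes and separable universal Glivenko--Cantelli classes. Matching the proportions of the data across groups is the goal of representative generation \citep{prr}. Here it serves as a means to validity.

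\section{Generating with infinitely many hallucinations}

\subsection{Precision}

\begin{theorem}\label{thm:precision}
Let $\coll$ be analytic and let $\gamma\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\coll$ is tame.
\item[(b)] On all domains, a novel generator achieves precision $1$ and recall at least $1-\beta$.
\item[(c)] On all domains, a $\gamma$-novel generator achieves precision $1$ and recall $1$.
\item[(d)] On all domains, from full exhaustions, a novel generator outputs at least one valid string.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). We combine the safe routine with the exploration rounds of \citet{sbc}. Fix an integer $M\ge1/(1-\gamma)$, explore in the rounds $M2^i$ with $i\ge0$, and call the safe routine in all other rounds. For (b), an exploration round outputs the least unused string of $U$. For (c), it outputs the least string of $U$ not yet generated. In both cases $|G_t|=t$ and there are $O(\log t)$ exploration rounds up to $t$, so precision is $1$ by Lemma~\ref{lem:safe}. In the first case $G\supseteq U\setminus A$, which gives recall at least $1-\beta$. In the second case $G=U$, and at most $t/M\le(1-\gamma)t$ of the first $t$ outputs fail to be unused. Hence (a) implies (b) and (c). Clearly (b) implies (d).

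Now suppose that $\coll$ shatters an infinite set $U$, and take it as the domain with any enumeration. Against a given generator, let the adversary reveal the least unused string in every round. The string revealed in round $t$ lies in $U_{2t-1}$, so the revealed set $A$ is $1/2$-dense. Since $U$ is shattered, $A$ is itself a target, and we obtain a full instance. A string that is unused when it is output is never revealed, so it is invalid. A novel generator therefore has no valid output, and a $\gamma$-novel generator has precision at most $1-\gamma$. Thus (c) and (d) fail.
\end{proof}

\subsection{Recall with novelty}

The bound $1-\beta$ is void for full instances. To do better, the generator must produce strings in the region where the adversary is stealing, before it knows the target there. This requires a stronger condition.

\begin{theorem}\label{thm:recall}
Let $\coll$ be analytic. The following are equivalent.
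\begin{enumerate}
\item[(a)] $\coll$ is locally $\sigma$-VC.
\item[(b)] On all domains, a novel generator achieves precision $1$ and recall at least $\max(1/2,\,1-\beta)$.
\item[(c)] There is a constant $\lambda>0$ such that on all domains, from full exhaustions, a novel generator achieves recall at least $\lambda$, with no requirement on precision.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Under (a), Lemma~\ref{lem:safe}(i) shows that the dense targets form a $\sigma$-VC collection. By Sauer's lemma, we can then spread a unit of weight over all possible prefixes so that $T\cap U_n$ receives weight $n^{-O(1)}$. Each prefix carries two counters. One doubles when a greedy output contradicts the prefix. The other grows when a string of the prefix is stolen and shrinks when one is generated greedily. Greedy play keeps the sum of all counters bounded. The greedy rounds therefore contribute $O(\log t)$ hallucinations, and steals exceed valid outputs in $U_n$ by $O(\sqrt n\log n)$. The remaining rounds use the safe routine or explore.

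If $\coll[C]$ is not $\sigma$-VC, we find a tree of ever larger shattered blocks, all of whose branches are realized in $\coll[C]$. We list the blocks to form a domain and mix in strings of $C$ to keep every target dense. The adversary follows a branch along which the generator obtains no valid string from any block.
\end{proofsketch}

The two directions are proved in Appendices~\ref{app:recall} and~\ref{app:lower}, and (b) implies (c) with $\lambda=1/2$. For full instances, recall $1/2$ is optimal even for a single known language \citep{kwpartial}. The doubling counter comes from \citet{joshi} and \citet{kpr}, and the greedy balancing rule is the potential method of \citet{es}; see also \citet{beck}. Our tree is a relative of the VCL trees of \citet{bhmvy}.

Theorems~\ref{thm:precision} and~\ref{thm:recall} are also boosting results. In the sense of Definition~\ref{def:all}, one valid novel string implies precision one, and any constant recall implies recall $1/2$ with precision one. The hierarchies of \citet{pwz} therefore have no counterpart in this setting. Moreover, condition (a) of Theorem~\ref{thm:recall} is preserved by countable unions, whereas ordinary generatability is not preserved even by finite ones \citep{hkmv}.

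\section{Generating with finitely many hallucinations}

We now show that the hallucinations in the previous section cannot be avoided.

\begin{theorem}\label{thm:finite}
Let $\coll$ be analytic. The following are equivalent.
\begin{enumerate}
\item[(a)] $\coll$ is locally countable.
\item[(b)] On all domains, a novel, eventually valid generator achieves recall at least $\alpha/2$.
\item[(c)] There is a constant $\lambda>0$ such that on all domains, from full exhaustions, a novel, eventually valid generator achieves recall at least $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following result \citep[Thm.~3.5]{kwpartial}. For every countable collection of infinite subsets of an enumerated universe, there is a novel single-step generator that is eventually valid and has recall at least $\alpha/2$ whenever the adversary reveals an infinite subset of the target, at most one string per round.

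Under (a), the collection is tame by Lemma~\ref{lem:chain}. By Lemma~\ref{lem:safe}(i), there are then only countably many $\varepsilon$-dense targets. The cited result, applied to these targets in the universe $U$, gives (b). Since $\alpha=1$ for full instances, (b) implies (c). That (c) implies (a) is Lemma~\ref{lem:lower}(ii) in Appendix~\ref{app:lower}.
\end{proof}

For the thresholds of Example~\ref{ex:levels}, allowing hallucinations at a vanishing rate thus raises the worst-case recall from $0$ to $1/2$, even when the adversary withholds nothing. When the adversary does withhold strings, hallucinations can be needed without any demand on recall.

\begin{theorem}\label{thm:forced}
There are a domain and a Borel collection, the union of a countable collection and a collection of VC dimension at most $2$, with the following property for $\varepsilon=1/6$. Every generator that outputs infinitely many unused strings on each instance hallucinates infinitely often on some instance.
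\end{theorem}

This covers every $\gamma$-novel generator with $\gamma>0$. By Theorem~\ref{thm:recall}, the same collection admits a novel generator with precision $1$ and recall at least $1/2$. For a single VC class and full instances, validity alone is cheaper.

\begin{proposition}\label{prop:vc}
A collection of finite VC dimension admits a novel, eventually valid generator on all domains, from full exhaustions.
\end{proposition}

Both proofs are in Appendix~\ref{app:valid}.

\section{Conclusion}

For analytic collections and dense data on all domains, we characterized generation by conditions that make no reference to the game. Precision requires exactly that no infinite set be shattered. Recall under novelty requires exactly local non-uniform learnability, and recall with finitely many hallucinations requires exactly local countability. The central role of countability in broad generation is thus a consequence of demanding a last mistake. We have not characterized eventual validity in the absence of a recall requirement. Theorem~\ref{thm:forced} shows that tameness is insufficient for partial exhaustions, and we do not know whether it suffices for full ones. We also leave computational efficiency open.

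\appendix

\section{Conditions on a collection}\label{app:conditions}

The \defn{trace} of a language $L$ on a set $S$ is $L\cap S$.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
A single language has VC dimension zero, which gives the first claim. Taking the closure of a collection does not change its traces on finite sets, and so preserves its VC dimension. Hence a $\sigma$-VC collection is covered by countably many closed collections of finite VC dimension, which gives the last claim.

Such a union cannot shatter an infinite set $S$. Otherwise the traces of the closed collections would be countably many compact sets covering $\{0,1\}^S$. By the Baire category theorem, one of them would have nonempty interior and thus infinite VC dimension. Finally, if $\coll$ shatters an infinite set, split that set into infinite parts $C$ and $S$. Then $\coll[C]$ shatters $S$, so $\coll$ is not locally $\sigma$-VC.
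\end{proof}

\begin{proof}[Verification of Example~\ref{ex:levels}]
Item (i) is immediate. In (ii), the thresholds form a chain, and all those with $\theta\ge0$ contain the infinite set $\{x:f(x)<0\}$. Each of the countably many network architectures has finite VC dimension \citep{gj}.

For (iii), write $[k]=\{1,\dots,k\}$. Identify $\Sigma^*$ with the disjoint union of an infinite set $C$ and the set of tuples $(R_1,\dots,R_{k-1};i)$, where $k\ge1$, $R_j\subseteq[j]$ and $i\in[k]$. Call $k$ the level of the tuple. To each sequence $R=(R_k)_{k\ge1}$ with $R_k\subseteq[k]$ assign
\[
L_R=C\cup\{(R_1,\dots,R_{k-1};i):k\ge1,\ i\in R_k\}.
\]
This is a continuous map on a compact space, so its image $\coll=\coll[C]$ is closed. An infinite shattered set would avoid $C$ and lie in one $L_R$, so it would contain tuples $x,x'$ of levels $k<k'$. Every language of $\coll$ that contains $x'$ also contains $x$, a contradiction. If countably many closed VC classes covered $\coll$, then by the Baire category theorem one of them would contain all $L_R$ for which $R$ has some fixed finite beginning. These languages shatter $k$ tuples of level $k$ for every large $k$, again a contradiction.

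For (iv), take $\theta=\sum_{k\ge0}d_k4^{-k-1}$ with $d_k\in\{1,2\}$. The fractional part of $4^k\theta$ lies in $[1/3,5/12]$ if $d_k=1$, and in $[7/12,2/3]$ if $d_k=2$. Hence $\{a^{4^k}:k\ge0\}$ is shattered.
\end{proof}

\section{Countable bracketing}\label{app:brackets}

\subsection{Kernels and cells}

For a finite sequence $s$, let $[s]\subseteq\N^\N$ be the set of its extensions. Given a nonempty closed set $F\subseteq\N^\N$, a \defn{cell} is a nonempty relatively open subset of $F$. A cell of the form $F\cap[s]$ is \defn{basic} of \defn{depth} $|s|$. Every cell contains basic cells of arbitrarily large depth. By completeness, a decreasing sequence of basic cells whose depths tend to infinity has a common point.

Let $\varphi$ be a continuous map from $\N^\N$ to languages. A set $E\subseteq\N^\N$ \defn{decides} a string $y$ if $y\in\varphi(w)$ holds for all $w\in E$ or for none. By continuity, a cell that does not decide $y$ splits into two cells according to whether $y\in\varphi(w)$. In particular, every cell has a subcell that decides any given finite set of strings. We use the following standard fact.

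\begin{lemma}\label{lem:kernel}
Let $\mathcal I$ be a family of subsets of $\N^\N$ that contains $\emptyset$, is closed under subsets and countable unions, and does not contain $\N^\N$. Then there is a nonempty closed set $F$ none of whose cells belongs to $\mathcal I$.
\end{lemma}

\begin{proof}
Let $O$ be the union of all sets $[s]\in\mathcal I$. Then $O\in\mathcal I$, so $F=\N^\N\setminus O$ is closed and nonempty. If a basic cell $F\cap[s]$ belonged to $\mathcal I$, so would $[s]\subseteq(F\cap[s])\cup O$. This would give $F\cap[s]=\emptyset$. Every cell contains a basic cell, so no cell belongs to $\mathcal I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:brackets}}

Let $\varphi\colon\N^\N\to\coll$ be continuous and onto. Let $\Dis(E)$ be the set of strings of $U$ that $E$ does not decide. It can only shrink when $E$ shrinks. For nonempty $E$, the bracket
\[
\Bigl(U\cap\bigcap_{w\in E}\varphi(w),\ \ U\cap\bigcup_{w\in E}\varphi(w)\Bigr)
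\]
encloses $\varphi(w)\cap U$ for all $w\in E$ and has width $\mu(\Dis(E))$. Let $\mathcal I$ consist of the sets covered by countably many $E$ with $\mu(\Dis(E))\le\delta$. It suffices to show that $\N^\N\in\mathcal I$. Suppose not, and take $F$ from Lemma~\ref{lem:kernel}. Every cell $V$ then has $\mu(\Dis(V))>\delta$.

For a finite family of cells $(V_s)_s$, define its \defn{overlap} as
\begin{equation}
\inf\Bigl\{\mu\Bigl(\bigcap_s\Dis(W_s)\Bigr): W_s\subseteq V_s\text{ is a cell for each }s\Bigr\}.
\end{equation}
We construct strings $y_1,y_2,\dots$ and, for every $n\ge0$, a family $(V_s)_{s\in\{0,1\}^n}$ with positive overlap, such that
\begin{equation}\label{eq:pattern}
y_i\in\varphi(w)\iff s_i=1\qquad\text{for all }w\in V_s\text{ and }i\le n.
\end{equation}
For $n=0$, take the single cell $F$, whose overlap is at least $\delta$.

Suppose the family for $n$ has overlap $c>0$. Choose cells $V'_s\subseteq V_s$ such that $X=\bigcap_s\Dis(V'_s)$ satisfies $\mu(X)<3c/2$. Shrinking further, we may assume that each $V'_s$ is basic of depth at least $n$. Since $\mu(X)\ge c$, we can pick $y_{n+1}\in X$. It differs from $y_1,\dots,y_n$, because the cells $V'_s$ decide those strings. Split each $V'_s$ into the cells
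\[
V_{s0}=\{w\in V'_s:y_{n+1}\notin\varphi(w)\},\qquad V_{s1}=\{w\in V'_s:y_{n+1}\in\varphi(w)\}.
\]
Then \eqref{eq:pattern} holds for $n+1$. To bound the new overlap, take any cells $W_{sb}\subseteq V_{sb}$ and put $X_b=\bigcap_s\Dis(W_{sb})$ for $b\in\{0,1\}$. Both sets are contained in $X$. Each has measure at least $c$, because $W_{sb}\subseteq V_s$ for every $s$. Finite additivity gives
\begin{equation}
\mu(X_0\cap X_1)\ge\mu(X_0)+\mu(X_1)-\mu(X)\ge c/2.
\end{equation}
So the new family has overlap at least $c/2$, and the construction continues.

For any $z\in\{0,1\}^\N$, the basic cells $V'_{z_1\dots z_n}$ decrease and have a common point $w$. By \eqref{eq:pattern}, $y_i\in\varphi(w)$ if and only if $z_i=1$. Hence $\coll$ shatters $\{y_1,y_2,\dots\}$, contradicting tameness. \qed

\section{The safe routine}\label{app:safe}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
Let $\mu_n(X)=|X\cap U_n|/n$, and let $\mu(X)$ be the limit of $\mu_n(X)$ along a fixed nonprincipal ultrafilter on $\N$. Then $\mu$ is a finitely additive probability measure. It vanishes on finite sets and is at least $\varepsilon$ on $\varepsilon$-dense sets. Apply Theorem~\ref{thm:brackets} with $\delta=1,1/2,1/3,\dots$, and list all resulting brackets as $(C_j,D_j)$, $j\ge1$, with widths $\delta_j$. Every target is enclosed by listed brackets of arbitrarily small width.

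\paragraph{Part (i).}
If an $\varepsilon$-dense target is enclosed by a bracket with $\delta_j<\varepsilon$, then $\mu(C_j)\ge\varepsilon-\delta_j>0$. So $C_j$ is an infinite subset of the target.

\paragraph{The routine.}
Partition $U$ into the finitely many \defn{$k$-atoms}, the classes of strings with the same membership in $C_1,\dots,C_k$. Let $E_k$ be the union of the finite $k$-atoms, which is a finite set. Choose $n_1<n_2<\cdots$ such that
\begin{equation}\label{eq:scales}
|E_k|\le\varepsilon n_k/4
\qquad\text{and}\qquad
\mu_{n_k}(D_j\setminus C_j)\le\delta_j+1/k\quad\text{for all }j\le k.
\end{equation}
This is possible because each of these finitely many conditions holds on a set in the ultrafilter. Put $S_{k,t}=(A_t\cap U_{n_k})\setminus E_k$, and call $k$ \defn{ready} in round $t$ if $|S_{k,t}|\ge\varepsilon n_k/2$. For all large $k$ we have $|A\cap U_{n_k}|\ge3\varepsilon n_k/4$. So every large $k$ is ready from some round on.

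The routine keeps a queue of infinite sets. On its $m$-th call, made in round $t$, it does the following.
\begin{enumerate}
\item If the queue is empty, find the largest ready $k$ with $kn_k\le m$. For each $x\in S_{k,t}$, add one copy of the $k$-atom of $x$ to the queue. We call these entries a \defn{pass} of level $k$. If there is no such $k$, add the single entry $U$.
\item Remove the first entry of the queue and return its least unused string.
\end{enumerate}
All entries are infinite, because $S_{k,t}$ avoids $E_k$. So the routine is well defined.

\paragraph{Part (ii).}
Fix a bracket $(C_j,D_j)$ enclosing $T$, and an integer $K\ge j$ that is eventually ready. From some call on, every answer belongs to a pass of level at least $K$. Consider such a pass, of level $k$. If $x\in S_{k,t}$ lies in $C_j$, its atom is contained in $C_j\subseteq T$, and the corresponding answer is valid. Every other $x\in S_{k,t}$ lies in $D_j\setminus C_j$, because $A\subseteq T\subseteq D_j$. By \eqref{eq:scales}, there are at most $(\delta_j+1/K)n_k$ of these. The pass has at least $\varepsilon n_k/2$ entries, so its fraction of invalid answers is at most $2(\delta_j+1/K)/\varepsilon$.

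For large $m$, the pass in progress at call $m$ has at most $n_k\le m/K$ entries. The upper limit of the invalid fraction among the first $m$ answers is therefore at most
\[
\frac{2(\delta_j+1/K)}{\varepsilon}+\frac1K.
\]
Let $K\to\infty$, and then let $\delta_j\to0$ along brackets enclosing $T$.
\end{proof}

\section{Recall one half with precision one}\label{app:recall}

\begin{proof}[Proof of Theorem~\ref{thm:recall}, (a) implies (b)]
Fix a domain and $\varepsilon$. By Lemma~\ref{lem:chain}, the collection is tame, so Lemma~\ref{lem:safe} applies. By its part (i) and condition (a), the $\varepsilon$-dense targets lie in a union $\bigcup_{i\ge1}\mathcal H_i$, where $\mathcal H_i$ has finite VC dimension $d_i$. By \citet{sauer}, $\mathcal H_i$ has at most $(n+1)^{d_i}$ traces on $U_n$. For $n\ge1$ and $S\subseteq U_n$, let
\[
w(n,S)=\sum_{i:\ S\text{ is a trace of }\mathcal H_i\text{ on }U_n}2^{-i}(n+1)^{-d_i-2}.
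\]
These weights sum to at most $1$. For each $\varepsilon$-dense target $T$,
\begin{equation}\label{eq:weight}
\ln\frac{3}{w(n,T\cap U_n)}=O(\log n),
\end{equation}
where the constants here and below may depend on $T$.

\paragraph{The generator.}
Let $\eta_n=1/(2\sqrt n)$. Each pair $(n,S)$ has two counters $e(n,S)$ and $r(n,S)$, both initially $w(n,S)$. The pair becomes \defn{active} just before the generator's move in the first round $t$ with $t^2\ge n$, and it stays active. The counters change only when a string $y$ is stolen or is output in a greedy round (defined below), according to the following table.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $y$ is stolen & $y$ is output greedily\\
\midrule
all pairs with $y\in U_n\setminus S$ & $e\leftarrow0$ & $e\leftarrow2e$\\
active pairs with $y\in S$ & $r\leftarrow(1+\eta_n)r$ & $r\leftarrow(1-\eta_n)r$\\
\bottomrule
\end{tabular}
\end{center}
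Let $\Phi$ be the sum of all counters. It is always finite, since it at most doubles in each move. Define the current \defn{gain} of $y\in U$ as
\begin{equation}
g(y)=\sum_{(n,S)\text{ active},\ y\in S}\eta_n\,r(n,S)\;-\sum_{(n,S):\ y\in U_n\setminus S}e(n,S).
\end{equation}
Stealing $y$ changes $\Phi$ by $g(y)$, and outputting it greedily changes $\Phi$ by $-g(y)$. At the generator's move in round $t$, only strings of $U_{t^2}$ can have positive gain. Let $M_t$ be the largest gain of an unused string if some such gain is positive, and $0$ otherwise. The generator keeps an index $j$, initially $1$, and follows the first applicable rule.
\begin{enumerate}
\item \textbf{Exploration round.} If $t\ge2^j$ and $M_t\le2^{-j}$, output the least unused string and increase $j$ by one.
\item \textbf{Greedy round.} If $M_t>0$, output an unused string of gain $M_t$.
\item \textbf{Safe round.} Otherwise, output the answer of the safe routine.
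\end{enumerate}
The generator is novel and $|G_t|=t$.

\paragraph{The potential is bounded.}
After the adversary's first move, $\Phi\le2$, because no pair is active yet. Consider the generator's move in round $t$ together with the adversary's move in round $t+1$. The same pairs are active for both moves. A greedy output lowers $\Phi$ by $M_t$. It lowers $r$-counters and raises $e$-counters, so it does not increase the gain of any string. Other outputs leave the counters unchanged. In all cases, a subsequent steal raises $\Phi$ by at most $M_t$. Hence the two moves together do not raise $\Phi$ if round $t$ is greedy or safe. They raise it by at most $2^{-j}$ if round $t$ is the $j$-th exploration round. Thus $\Phi\le3$ at all times.

\paragraph{Exploration never stops.}
A string outside $U_{n-1}$ always has gain at most $3\eta_n$. So for fixed $j$, only finitely many strings can ever have gain above $2^{-j}$. If the index stayed at $j$ forever, every late round would output a new such string, which is impossible. Consequently every string of $U$ is eventually used, and every string outside $G$ is stolen. In particular $G\supseteq T\setminus A$, so recall is at least $1-\beta$.

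\paragraph{Precision.}
All greedy outputs up to round $t$ lie in $U_{t^2}$. Each invalid one doubles the counter $e(t^2,T\cap U_{t^2})$. This counter is never set to zero, since all stolen strings lie in $T$, and it never exceeds $3$. By \eqref{eq:weight}, there are $O(\log t)$ invalid greedy outputs up to round $t$. There are at most $\log_2t$ exploration rounds. The safe rounds contribute $o(t)$ invalid outputs, by Lemma~\ref{lem:safe}(ii) if there are infinitely many of them and trivially otherwise. So precision is $1$.

\paragraph{Recall.}
Fix $n$, and put $S=T\cap U_n$ and $\eta=\eta_n$. Let $a$ and $b$ be the numbers of strings of $S$ that are, respectively, stolen and output greedily while $(n,S)$ is active. Then $a+b\le n$, and the final value of $r(n,S)$ gives
\[
w(n,S)(1+\eta)^a(1-\eta)^b\le3.
\]
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
\begin{equation}
a-b\le\eta n+\frac1\eta\ln\frac3{w(n,S)}=O(\sqrt n\log n).
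\end{equation}
At most $\lceil\sqrt n\rceil$ strings are stolen before the pair becomes active. Every string of $S\setminus G$ is stolen, and $b\le|S\cap G|$. Therefore
\[
|S\setminus G|\le|S\cap G|+O(\sqrt n\log n).
\]
As $|S|\ge\varepsilon n/2$ for large $n$, recall is at least $1/2$.
\end{proof}

\section{Upper bounds on recall}\label{app:lower}

Taking $q>2/\lambda$ in the next lemma shows that (c) implies (a) in Theorems~\ref{thm:recall} and~\ref{thm:finite}.

\begin{lemma}\label{lem:lower}
Let $\coll$ be analytic, let $C$ be an infinite language, let $q\in\N$, and put $\varepsilon=1/(q+1)$.
\begin{enumerate}
\item[(i)] If $\coll[C]$ is not $\sigma$-VC, there is a domain on which every novel generator has recall at most $2/q$ on some full instance.
\item[(ii)] If $\coll[C]$ is uncountable, there is a domain on which every novel generator, on some full instance, hallucinates infinitely often or has recall at most $1/q$.
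\end{enumerate}
\end{lemma}

\begin{proof}
The collection $\coll[C]$ is analytic, so let $\varphi\colon\N^\N\to\coll[C]$ be continuous and onto. Apply Lemma~\ref{lem:kernel} to the sets whose image is $\sigma$-VC in case (i), and to the sets whose image is countable in case (ii). The image of every cell then has infinite VC dimension in case (i), and is uncountable in case (ii).

\paragraph{The domain.}
We build a finitely branching tree of cells with root $F$, processing its nodes in breadth-first order. Let $V_i$ be the $i$-th node, and suppose that the first $N_{i-1}$ strings of the domain have been listed, where $N_0=0$. We choose a block $B_i$ of
\[
b_i=q\,i\,(N_{i-1}+1)
\]
unlisted strings, together with the children of $V_i$, as follows.

In case (i), let $B_i$ be shattered by $\varphi(V_i)$. This is possible because $\varphi(V_i)$ shatters a set of size $b_i+N_{i-1}$. For each $R\subseteq B_i$, create the child $\{w\in V_i:\varphi(w)\cap B_i=R\}$.

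In case (ii), put $W_0=V_i$. For $j=1,\dots,b_i$, choose an unlisted string $y_j\notin\{y_1,\dots,y_{j-1}\}$ that $W_{j-1}$ does not decide. One exists, since uncountably many languages cannot agree outside a finite set. The $j$-th child is $\{w\in W_{j-1}:y_j\notin\varphi(w)\}$, and $W_j$ is the rest of $W_{j-1}$. The last child is $W_{b_i}$. Let $B_i=\{y_1,\dots,y_{b_i}\}$.

In both cases $B_i$ is disjoint from $C$, since every cell decides the strings of $C$. Append $B_i$ to the domain, inserting a new string of $C$ after every $q$ of its strings. Thus $N_i=N_{i-1}+b_i+b_i/q$. Finally, shrink each child to a basic cell of depth at least $i$ that decides all of $U_{N_i}$. In the resulting domain, every $(q+1)$-st string lies in $C$. So every set $\varphi(w)\cap U$ is $\varepsilon$-dense.

\paragraph{The adversary.}
Fix a novel generator. The adversary walks down the tree and reveals a new string in every round. On arrival at $V_i$, all revealed strings lie in $U_{N_{i-1}}$ and belong to $\varphi(w)$ for every $w\in V_i$. In particular, at most $N_{i-1}$ strings have been generated. The adversary plays in $B_i$ and selects a child, as described below. It then reveals all remaining strings of $U_{N_i}$ that belong to the languages of that child. The child has index greater than $i$, so the invariant is preserved.

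The cells along the walk have a common point $w$, and the revealed set is exactly $T=\varphi(w)\cap U$. So this is a full instance.

\paragraph{Case (i).}
The adversary reveals an unused string of $B_i$ in each round until none is left. Let $R$ be the set of strings so revealed. The other strings of $B_i$ have been generated, so $b_i\le2|R|+N_{i-1}$. The adversary selects the child for $R$. Then $T\cap B_i=R$, and $R\cap G=\emptyset$ by novelty. Hence
\begin{equation}
\frac{|G\cap T\cap U_{N_i}|}{|T\cap U_{N_i}|}\le\frac{N_{i-1}+b_i/q}{(b_i-N_{i-1})/2}.
\end{equation}
Along the walk $i\to\infty$, so $N_{i-1}/b_i\to0$ and the right-hand side tends to $2/q$.

\paragraph{Case (ii).}
The adversary reveals $y_1,y_2,\dots$ in order for as long as the next string is unused. If it reaches a string $y_j$ that has already been generated, it selects the $j$-th child, which makes $y_j$ a hallucination. Otherwise it selects the last child. Then $B_i\subseteq T\setminus G$, and the recall ratio at $N_i$ is at most $(N_{i-1}+b_i/q)/b_i$. One of the two outcomes occurs infinitely often. The first gives infinitely many hallucinations, because the blocks are disjoint. The second gives recall at most $1/q$.
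\end{proof}

\section{Eventual validity without recall}\label{app:valid}

\subsection{Proof of Theorem~\ref{thm:forced}}

\paragraph{The collection.}
The domain is $\{a^n:n\ge1\}$, which we identify with $\N$ in its usual order. Call a set \defn{periodic} if it is a nonempty union of residue classes modulo a power of two. Let $\coll_0$ be the countable collection of unions of a periodic set and a finite set.

Let $v(x)$ be the exponent of $2$ in $x$. Let $c(y_1,\dots,y_n)=\prod_{i\le n}\pi_i^{y_i}$, where $\pi_i$ is the $i$-th prime and the empty product is $1$. The map $c$ is injective on finite sequences of positive integers, and it strictly increases under extension. Call an infinite set $Z=\{y_1<y_2<\cdots\}$ \defn{coded} if
\begin{equation}\label{eq:coded}
v(y_j-y_n)=c(y_1,\dots,y_{n-1})\qquad\text{for all }j>n\ge1.
\end{equation}
Let $\coll_1=\{\N\setminus Z:Z\text{ coded}\}$ and $\coll=\coll_0\cup\coll_1$. This collection is Borel. Any two elements $y<y'$ of a coded set determine all its elements below $y$. Hence no three numbers are shattered by $\coll_1$.

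\paragraph{The adversary.}
Fix a generator as in the statement. List the periodic sets of density at least $1/3$ as $D_1,D_2,\dots$, with each occurring infinitely often, and let $p_i$ be a period of $D_i$. The adversary plays in phases. In each round of phase $i$, it reveals the least unused element of $D_i$ that exceeds all numbers revealed so far. The phase ends after the first round in which both of the following hold: the generator has output an unused element of $D_i$ during the phase, and the last revealed number is at least $i(p_1+\dots+p_{i+1})$. Let $m_i$ be that number, with $m_0=0$, and with $m_i=\infty$ if the phase never ends.

We claim that the revealed set $A$ is $1/6$-dense. Let $D^*=\bigcup_i\bigl(D_i\cap(m_{i-1},m_i]\bigr)$. For $n\in(m_{i-1},m_i]$ we have
\[
|D^*\cap[n]|\ge n/3-(p_1+\dots+p_i).
\]
The subtracted term is bounded if there are finitely many phases, and it is at most $n/(i-1)$ for $i\ge2$. So $D^*$ is $1/3$-dense. If $x_t$ is revealed in round $t$, every element of $D^*$ up to $x_t$ lies in $A_t\cup G_{t-1}$. Hence $|D^*\cap[x_t]|\le2t$, and therefore $|A\cap[n]|\ge|D^*\cap[n]|/2-1$ for all $n$. This proves the claim.

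If phase $i$ never ends, then $T=D_i\cup A$ belongs to $\coll_0$. On this instance the generator outputs infinitely many unused strings, of which only finitely many lie in $T$, and we are done. So suppose that all phases end. Let $Y$ be the set of strings that were unused when they were output. Then $Y$ is disjoint from $A$ and meets every $D_i$ in an infinite set. It suffices to find a coded set $Z\subseteq Y$. Indeed, $T=\N\setminus Z$ then contains $A$, and every element of $Z$ is a hallucination.

\paragraph{Finding a coded subset.}
Embed $\N$ in the compact space $\mathbb Z_2$ of $2$-adic integers, with its uniform probability measure $\nu$. A ball of level $\ell$ is a residue class modulo $2^\ell$. Let $K$ be the closed set of points all of whose balls contain infinitely many elements of $Y$. Then $\nu(K)>1/2$. Otherwise the complement of $K$ would contain a finite union of balls of measure at least $1/3$. By compactness this union would contain only finitely many elements of $Y$, although its trace on $\N$ is some $D_i$.

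Call a ball $Q$ \defn{heavy} if $\nu(K\cap Q)>\nu(Q)/2$. A heavy ball contains a heavy ball of every greater level, and both of its halves meet $K$. The ball $Q_0=\mathbb Z_2$ is heavy. Suppose that we have chosen $y_1<\dots<y_{n-1}$ and a heavy ball $Q_{n-1}$ of level at most $c_n=c(y_1,\dots,y_{n-1})$. Take a heavy ball of level $c_n$ inside $Q_{n-1}$, and let $Q_n$ be a heavy half of it. The other half meets $K$, so it contains some $y_n\in Y$ larger than all earlier choices. The level of $Q_n$ is $c_n+1\le c_{n+1}$, so the construction continues. For $j>n$ we have $y_j\in Q_n$, and thus $v(y_j-y_n)=c_n$. This is \eqref{eq:coded}. \qed

\subsection{Proof of Proposition~\ref{prop:vc}}

Replacing $\coll$ by its closure, we may assume that it is analytic. It is tame, since its VC dimension is finite. Fix a domain and $\varepsilon$. By the net theorem of \citet{hw}, there is an $m$, depending only on $\varepsilon$ and the VC dimension, with the following property. For each $n\ge2$, there are strings $x_{n,1},\dots,x_{n,m}\in U_{n^2}\setminus U_n$ such that every language of $\coll$ containing at least an $\varepsilon/2$ fraction of $U_{n^2}\setminus U_n$ contains one of them.

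Fix a nonprincipal ultrafilter on $\{2,3,\dots\}$. For each $i\le m$, let $\mu^{(i)}(X)=1$ if $\{n:x_{n,i}\in X\}$ belongs to the ultrafilter, and $\mu^{(i)}(X)=0$ otherwise. Theorem~\ref{thm:brackets} with $\delta=1/2$ gives countably many brackets $(C,D)$ of $\mu^{(i)}$-width zero that enclose all targets. For each of them, one of the sets $\{n:x_{n,i}\in C\}$ and $\{n:x_{n,i}\notin D\}$ belongs to the ultrafilter. Over all $i$, this gives countably many sets in the ultrafilter. Choose an infinite set $I$ that is contained in each of them up to finitely many elements.

For every target $T$ and every $i$, the truth value of $x_{n,i}\in T$ is then eventually constant along $I$. Hence the targets have only countably many traces on $W=\{x_{n,i}:n\in I,\ i\le m\}$. An $\varepsilon$-dense target contains some $x_{n,i}$ for every large $n$. Since $x_{n,i}\notin U_n$, its trace on $W$ is infinite.

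Run the generator cited in the proof of Theorem~\ref{thm:finite} on the infinite traces, with universe $W$. Advance it whenever a string of $W$ is revealed, and output nothing in the other rounds. On a full instance it receives all of $T\cap W$. Its outputs are therefore unused, infinite in number, and eventually valid. \qed

\end{document}
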